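# Almost Exact Learning when Almost Half of the Answers are Lies

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Probably Almost Exact (PAExact) model, the learner asks equivalence queries and receives counterexamples drawn from an unknown distribution. Bshouty and Gavinsky [BG02] proved that every PAC-learnable class can be learned in this model with exponentially small error. Their teacher always tells the truth. We show that exponentially small error can also be reached when the teacher lies at a constant rate.

1. *Let an adversary see each answer and replace any $1/2-\gamma$ fraction of all the answers. A target from any class of VC-dimension $d$ can still be learned with error $\eta$ from $poly(d,1/\gamma,\log(1/\eta))$ queries. This learner is not computationally efficient.*

2. *If the class is agnostically PAC-learnable, and each answer is corrupted independently with a fixed probability $\rho<1/2$, then polynomial time suffices. For arbitrary labels the error is $(1+8\rho/(1-2\rho)+\alpha)\,\mathrm{OPT}+\eta$, in time polynomial also in $1/\alpha$ and $\log(1/\eta)$.*

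3. *For the same classes, with a target in the class, polynomial time suffices against the first adversary if it replaces a small enough constant fraction of the answers.*

*All three learners use randomized hypotheses. The threshold $1/2$ is optimal, and the constant $8$ cannot be lowered below $1$.*

## 1. Introduction

In this paper we study the PAExact model with a teacher that cannot be trusted. The model is due to Bshouty, Jackson and Tamon [BJT02]. The learner proposes a hypothesis and receives a random point on which it errs. Bshouty and Gavinsky [BG02] showed that a PAC-learning algorithm can be turned into one that reaches error $\eta$ in time polynomial in $\log(1/\eta)$. Later, Bshouty [B04] gave an efficient prediction strategy with nearly optimal mistake probability, and Głuch and Urbanke [GU21] gave a learner that uses $d\cdot polylog(1/\eta)$ counterexamples for VC-dimension $d$. These results assume that every counterexample is genuine.

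One can think of the counterexamples as error reports on a deployed system. Some reports are mistaken and some are planted, and the learner has no way to check them. With ordinary random examples this rules out high accuracy: malicious noise of rate $\rho$ forces error $\Omega(\rho)$, however many examples are taken [V85, KL93, BEK02]. The optimal error is $\rho/(2-2\rho)$, as Blanc [Bl26] recently proved, answering a question from [CDFSS99]. We show that there is no such floor when the corrupted items are counterexamples.

For a finite class, lies can be handled by weighted majority over all the concepts [LW94, EK17]. For a known distribution, one can use a finite cover of the class instead. Neither method applies to an infinite class under an unknown distribution, which is the setting the PAExact model was made for, and neither is efficient in general.

We consider two liars. The *random liar* controls each answer independently with probability $\rho$. The *budgeted liar* sees each honest answer and replaces any $\rho$ fraction of all the answers. It can hide a region of the domain, or take over a long final part of the interaction.

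The table shows the rates at which we reach error $\eta$ at cost polynomial in $\log(1/\eta)$, for a target in the class.

| Class and resource | Random liar | Budgeted liar |
|---|---|---|
| Finite VC-dimension, number of queries | every $\rho<1/2$ | every $\rho<1/2$ (Theorem 1) |
| Agnostically PAC-learnable, time | every $\rho<1/2$ (Theorem 8) | $\rho\le10^{-8}$ (Theorem 12) |

The upper left entry follows from Theorem 1 and a Chernoff bound. At $\rho=1/2$ learning is impossible (Theorem 14). We do not know whether the lower right entry can be raised to $1/2$.

Theorem 8 does not need a target in the class. Its case $\rho=0$ gives

$$\textsf{Agnostic PAC}=\textsf{Agnostic PAExact},$$

where the right side asks for error $(1+\alpha)\mathrm{OPT}+\eta$, even when $\mathrm{OPT}$ is exponentially small.

Our main construction, for Theorem 1, keeps all past queries and builds experts from them. We show that the best of these experts makes progress that no later lie can undo. It uses weighted medians, as in Horstein's feedback coding [H63], and multiplicative weights [LW94]. Covers of the class on previously seen points also appear in smoothed online learning [Bla25].

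In Section 2 we define the models. Section 3 contains the main construction, Sections 4 and 5 the polynomial time constructions, and Section 6 the lower bounds.

## 2. Learning Models and Definitions

A concept class $C$ is a set of functions $X\to\{-1,1\}$. A *hypothesis* is a function $h:X\to[-1,1]$. It predicts $1$ on $x$ with probability $(1+h(x))/2$, so it errs on $(x,y)$ with probability
$$w_h(x,y)=\frac{1-yh(x)}2 .$$
We set $\mathrm{sign}(0)=1$. The teacher has a distribution $P$ on $X\times\{-1,1\}$, unknown to the learner. We write $err(h)=E_P[w_h]$ and $\mathrm{OPT}=\inf_{f\in C}err(f)$. The error under another distribution $Q$ is $err_Q(h)$.

We say that $P$ is *realizable* if it is the distribution of $(x,f(x))$ for a target $f\in C$ and $x$ drawn from some $D$. We then write $w_h(x)$ for $w_h(x,f(x))$. We make the usual measurability assumptions.

**Equivalence query [BG02].** The *honest answer* to $\mathrm{EQ}(h)$ is YES if $err(h)=0$. Otherwise it is a pair $(x,y)$ drawn from the distribution $Q_h$ with density $w_h/err(h)$ with respect to $P$.

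The liars know $P$, the learner and the history, and have unlimited computational power. A lie may be YES or any pair $(x,y)$.

**Random liar of rate $\rho$.** For each query, independently with probability $\rho$, the liar chooses the answer. Otherwise the answer is honest.

**Budgeted liar of rate $\rho$.** The learner asks a fixed number $N$ of queries. Each honest answer is shown to the liar, who either *keeps* it or *replaces* it. At most $\rho N$ answers are replaced.

In statements about running time, $X=\{0,1\}^n$, hypotheses are circuits, and $I$ is the problem size: $n$ plus a bound on the size of the concepts.

**Agnostic PAC [KSS94].** For every $P$, from examples of $P$ and in time $poly(I,1/\epsilon,\log(1/\delta))$, the learner finds with probability $1-\delta$ a Boolean circuit of error at most $\mathrm{OPT}+\epsilon$.

**Agnostic PAExact.** For every $P$, from honest equivalence queries and in time $poly(I,1/\alpha,\log(1/\eta),\log(1/\delta))$, the learner finds with probability $1-\delta$ a hypothesis of error at most $(1+\alpha)\mathrm{OPT}+\eta$.

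The parameters $\alpha,\epsilon,\eta,\delta$ lie in $(0,1)$. We use three standard facts about a family of sets of VC-dimension $d\ge1$ [BEHW89, T94].

- It has at most $(N+1)^d$ traces on $N$ points.
- The unions of $J\ge2$ of its members have VC-dimension $O(dJ\log J)$.
- In $O((d+\log(1/\delta))/\epsilon^2)$ independent draws, with probability $1-\delta$ the frequency of every member is within $\epsilon$ of its probability.

## 3. Learning from a Budgeted Liar

The goal of this section is

**Theorem 1** *Let $C$ have VC-dimension $d\ge1$ and let $0<\gamma\le1/2$. There is a learner, with no bound on running time or hypothesis size, that asks $poly(d,1/\gamma,\log(1/\eta),\log(1/\delta))$ equivalence queries and has the following property. For every realizable $P$ and every budgeted liar of rate $1/2-\gamma$, with probability at least $1-\delta$ it outputs a Boolean hypothesis of error at most $\eta$.*

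Set
$$\kappa=\frac1{\lceil17/\gamma\rceil},\qquad L=\Big\lceil\log_2\frac2{\kappa\gamma\eta}\Big\rceil,\qquad \xi=2^{-L},$$
$$k=\frac{4L}\kappa,\qquad J=\frac{39L}{\kappa^3},\qquad R=\frac{L(k+J+1)}\kappa .$$
The learner runs $R$ *epochs* of $K$ *rounds*. In each round it asks one query $m$ times, so $N=mKR$. For a large enough absolute constant $c$ we require
$$K\ge\frac{(k+d+1)\ln(N+2)}{\kappa^2},\qquad m\ge c\,\frac{dJ\log J+\log(KR/\delta)}{\kappa^2}.\tag{1}$$

### 3.1 Lazy Queries

An honest teacher keeps returning counterexamples however small the error is. We first make it say YES when the error is far below $\xi$.

To ask a *lazy query* $h$, the learner asks $\mathrm{EQ}(h/(1+2\xi))$. If it receives $(x,y)$, it changes this answer to YES with probability $\xi/(w_h(x,y)+\xi)$.

Let $e(h)=err(h)+\xi$. The hypothesis $h/(1+2\xi)$ errs with probability proportional to $w_h+\xi$. Hence the honest lazy answer satisfies, for every set $Z\subseteq X$,
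$$\Pr[\text{YES}]=\frac{\xi}{e(h)},\qquad \Pr[\text{a counterexample in }Z]=\frac1{e(h)}\int_Zw_h\,dD.\tag{2}$$

We may imagine that the learner's coin is tossed for the honest answer also when that answer is replaced. Then, given the history before a round, its $m$ honest lazy answers are independent with distribution (2). The learner receives the kept ones, and arbitrary answers in place of the others. In the rest of this section all queries and answers are lazy.

### 3.2 The Algorithm

At the start of an epoch, let $\mathcal Q$ consist of the zero hypothesis and all earlier queries. Let $\mathcal G\subseteq C$ contain one concept for each way in which $C$ labels the counterexample points received so far.

There is one *expert* for each $p\in\mathcal Q$, each $S\subseteq\mathcal Q$ with $|S|\le k$, and each $g\in\mathcal G$. To define it, put $H=\mathrm{sign}(p)$ and
$$u(x)=\min\Big\{1,\ \max\big(\{\xi\}\cup\{1-H(x)h(x):h\in S\}\big)\Big\}.\tag{3}$$
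The expert is the hypothesis
$$a(x)=\begin{cases}H(x)&\text{if }g(x)=H(x),\\(1-2u(x))H(x)&\text{otherwise.}\end{cases}$$
Thus it departs from $H$ only where $g$ suggests doing so. It does so with probability $u(x)$, which is about twice the largest probability with which a query in $S$ did. There are at most $(N+2)^{k+d+1}$ experts.

An expert $a$ *beats* a query $h$ on $(x,y)$ if $ya(x)>yh(x)$.

```
Epoch(experts)
1) Give every expert weight 1.
2) Repeat K times:
     For each x let h(x) be a weighted median of the experts' values.
     Ask the lazy query h, m times.
     Multiply the weight of each expert by 1 + κb, where bm is the
     number of these counterexamples on which it beats h.

Learn
1) Repeat R times: build the experts and run Epoch.
2) Output sign(Σ h), where the sum has one term for each YES
   received, namely the query h that received it.
```

By the choice of the median, for every pair $(x,y)$ the experts that beat $h$ on it have at most half of the weight.

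### 3.3 The Error of the Output

**Lemma 2** *Suppose there are at most $e^{\kappa^2K}$ experts. If $M$ answers in an epoch are counterexamples, then every expert beats the query on at most $M/2+2\kappa mK$ of them.*

**Proof.** Let round $t$ have $c_tm$ counterexamples, and let a given expert beat the query on $b_tm$ of them. In this round the total weight grows by a factor of at most $1+\kappa c_t/2\le e^{\kappa c_t/2}$. The weight of the expert grows by a factor of at least $e^{\kappa b_t-\kappa^2}$. Therefore
$$\kappa\sum_tb_t-\kappa^2K\le\kappa^2K+\frac\kappa2\sum_tc_t.\qquad\diamond$$

Call an epoch *ordinary* if a single expert beats the query, in each of the rounds, on all but at most $4\kappa m$ of the kept counterexamples.

**Lemma 3** *Consider a sequence of epochs with $N$ answers in total, each satisfying the assumption of Lemma 2, where $\kappa\le\gamma/17$. Suppose that*

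- *at most $(1/2-\gamma)N$ answers are replaced;*
- *all but a $\kappa$ fraction of the epochs are ordinary;*
- *in every round, the frequency of YES among the honest answers is within $\kappa$ of its probability.*

*Then the output in step 2 of Learn has error at most $2\xi/(\kappa\gamma)$.*

**Proof.** Let $M_1$ and $M_0$ count the received counterexamples that are kept answers and replacements, respectively. Define $Y_1$ and $Y_0$ in the same way for YES.

For the counts within one ordinary epoch, Lemma 2 gives
$$M_1-4\kappa mK\le\frac{M_1+M_0}2+2\kappa mK,$$
that is, $M_1-M_0\le12\kappa mK$. Any other epoch contributes at most $mK$ to this difference. So over the whole run $M_1-M_0\le13\kappa N$. Kept answers outnumber replacements by at least $2\gamma N$, and thus
$$Y_1-Y_0\ge(2\gamma-13\kappa)N.$$

Call a YES *sound* if it is kept and its query has error at most $\xi/\kappa$. By (2), at most $2\kappa N$ kept YES answers are not sound. So the sound ones outnumber all the other received YES answers by at least $(2\gamma-17\kappa)N\ge\gamma N$.

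If the output errs at $x$, then $\sum f(x)h(x)\le0$, summing over all received YES answers. Each term equals $1-2w_h(x)$ and is at least $-1$. Hence
$$\sum_{\text{sound}}2w_h(x)\ge\gamma N .$$
The left side has expectation at most $2N\xi/\kappa$ under $D$. Markov's inequality completes the proof. $\diamond$

### 3.4 Most Epochs are Ordinary

The next lemma makes no assumption on the number of lies.

**Lemma 4** *With probability at least $1-\delta$, a run of Learn satisfies the last two conditions of Lemma 3.*

**Proof.** We follow one expert $(p,S,g)$ through the run. The learner does not know which one it is. Initially $p=0$ and $S=\emptyset$. In each epoch, $g$ is the member of $\mathcal G$ that agrees with $f$ on all the points received in earlier epochs.

Let $H$ and $u$ be as in (3), and put
$$\tau=e(p),\qquad A=\{x:H(x)\ne f(x)\},\qquad W(x)=\begin{cases}1&x\in A,\\u(x)&x\notin A.\end{cases}$$
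Since $w_p\ge1/2$ on $A$, we have $D(A)\le2\tau$. For a round with query $h$ define
$$U=\Big\{x\in A:\ u(x)<1,\ \ \frac{1-H(x)h(x)}2\ge u(x)\Big\},$$
$$B=\{x:\ g(x)\ne f(x),\ \ w_h(x)\le W(x)\}.$$

At the end of each epoch we apply the first of the following rules that is applicable, if there is one.

1. If some query $h$ of the epoch has $e(h)<\tau/2$, set $p\leftarrow h$ and $S\leftarrow\emptyset$. This starts a new *stage*.
2. If in some round more than $2\kappa m$ kept counterexamples lie in $U$, add the query of one such round to $S$.
3. If in some round more than $2\kappa m$ kept counterexamples lie in $B$, *mark* one such round.

Initially $\tau\le1$, and always $\tau\ge2^{-L}$. So there are at most $L$ stages.

The sets $U$ and $B$ are determined before their round starts. Consider the following events for an honest answer in that round:

- it is YES;
- it lies in $U$;
- it lies in $B\setminus\bigcup_{j=1}^J\{g_j\ne f\}$, one event for each choice of $g_1,\dots,g_J\in C$.

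They form a family of VC-dimension $O(dJ\log J)$. Shorter unions are included, because $g_j=f$ is allowed. By (1), with probability at least $1-\delta$, in every round each of these events has frequency within $\kappa$ of its probability. We assume this from now on. It gives the last condition of Lemma 3.

We now prove three claims.

**Claim 5** *Rule 2 is applied at most $k$ times in a stage, and always $\int W\,dD\le19L\tau/\kappa^2$.*

**Claim 6** *Rule 3 is applied fewer than $J$ times in a stage.*

**Claim 7** *An epoch to which no rule applies is ordinary.*

Together they show that at most $L(1+k+J)=\kappa R$ epochs are not ordinary.

**Proof of Claim 5.** Suppose that rule 2 adds $h$. Rule 1 did not apply, so $e(h)\ge\tau/2$. Kept answers are honest, so an honest answer lies in $U$ with probability at least $\kappa$. By (2),
$$2\tau\ \ge\ D(U)\ \ge\ \int_Uw_h\,dD\ \ge\ \kappa\,e(h)\ \ge\ \frac{\kappa\tau}2.\tag{4}$$

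Adding $h$ to $S$ raises $u(x)$ to at least $\min\{1,2u(x)\}$ for every $x\in U$. During a stage $u$ starts at $2^{-L}$ and never decreases. So a point of $A$ belongs to at most $L$ of these sets $U$. The number of applications is therefore at most
$$\frac{L\cdot D(A)}{\kappa\tau/2}\le k .$$

By (4), every $h\in S$ has $err(h)\le2\tau/\kappa$. Outside $A$ we have $1-Hh=2w_h$. Hence
$$\int W\,dD\le D(A)+\xi+2\sum_{h\in S}err(h)\le3\tau+\frac{4k\tau}\kappa\le\frac{19L\tau}{\kappa^2}.\qquad\diamond$$

**Proof of Claim 6.** Suppose that a stage has $J$ marked rounds. Let their queries, concepts and sets be $h_i,g_i,B_i$, in order of time. Put
$$B_i'=B_i\setminus\bigcup_{j>i}\{g_j\ne f\}.$$
These sets are pairwise disjoint, since $B_j\subseteq\{g_j\ne f\}$.

The marked rounds lie in different epochs. So for $j>i$, the concept $g_j$ agrees with $f$ on every counterexample received in the $i$th marked round. It follows that more than $2\kappa m$ honest answers of that round lie in $B_i'$. By (2),
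$$\int_{B_i'}w_{h_i}\,dD\ge\kappa\,e(h_i)\ge\frac{\kappa\tau}2 .$$

Take $W$ as it is in the last of these rounds. Since $W$ never decreases during a stage, $w_{h_i}\le W$ on $B_i'$. Summing over $i$ and using Claim 5 gives $J\kappa\tau/2\le19L\tau/\kappa^2$. This contradicts $J=39L/\kappa^3$. $\diamond$

**Proof of Claim 7.** By Claim 5, $|S|\le k$, so $(p,S,g)$ defines one of the learner's experts $a$. Let $x$ be a kept counterexample on which $a$ does not beat the query $h$. Then $w_a(x)\ge w_h(x)>0$.

If $g(x)\ne f(x)$, the definition of $a$ gives $w_a(x)=W(x)$. So $x\in B$.

If $g(x)=f(x)$, then $x\in A$, because otherwise $w_a(x)=0$. In this case $w_a(x)=1-u(x)$ and $w_h(x)=1-(1-H(x)h(x))/2$. So $x\in U$.

Rules 2 and 3 do not apply, so each round has at most $4\kappa m$ such counterexamples. $\diamond$

This proves Lemma 4. $\diamond$

### 3.5 The Number of Queries

By (1) the assumption of Lemma 2 holds in every epoch. By Lemmas 3 and 4, with probability at least $1-\delta$ the output has error at most $2\xi/(\kappa\gamma)\le\eta$.

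On the right sides of (1), $K$ and $m$ occur only inside logarithms. So (1) has a solution with $N$ polynomial in $d$, $1/\gamma$, $L$ and $\log(1/\delta)$. For fixed $\gamma$ and $\delta$ it gives $N=\tilde O(d(d+L)L^3)$. This completes the proof of Theorem 1. $\diamond$

## 4. Polynomial Time Learning from a Random Liar

In this section the labels are arbitrary. We prove

**Theorem 8** *Let $C$ be agnostically PAC-learnable and let $0\le\rho<1/2$. There is a learner that runs in time $poly(I,1/\alpha,1/(1-2\rho),\log(1/\eta),\log(1/\delta))$ and has the following property. For every $P$ and every random liar of rate $\rho$, with probability at least $1-\delta$ it outputs a randomized hypothesis $h$ with*
$$err(h)\le\Big(1+\frac{8\rho}{1-2\rho}+\alpha\Big)\mathrm{OPT}+\eta .$$

For realizable $P$, the Boolean hypothesis $\mathrm{sign}(h)$ then has error at most $2\eta$.

**Theorem 9** *A class is agnostically PAC-learnable if and only if it is agnostically PAExact-learnable.*

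**Corollary 10** *Let $C$ be agnostically PAC-learnable. There is $q=poly(I,1/\alpha,\log(1/\eta),\log(1/\delta))$ such that, with probability $1-\delta$, error $(1+\alpha)\mathrm{OPT}+\eta$ is reached in one pass over $q/\eta$ independent examples of $P$, using memory $q$ and time $q$ per example.*

### 4.1 Learning from One Query

Let $\mu$ be a given distribution on a finite list of pairs. The procedure $\mathrm{Fit}(\mu,\epsilon)$ runs the agnostic learner several times on samples from $\mu$, each time with confidence $1/2$, and keeps the output that is best on $\mu$. With high probability its error on $\mu$ is within $\epsilon$ of the best in $C$.

The size of this circuit is bounded by some $s(\epsilon)=poly(I,1/\epsilon)$ that does not depend on the list. Hence polynomially many draws from any distribution estimate the errors of all possible outputs. We make polynomially many such calls and estimates, and give each one failure probability $\delta/poly$.

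Define
$$(a,b)=\begin{cases}\big(1,\ \rho/(1-\rho)\big)&\rho\le1/4,\\ \big(2-2\rho,\ \rho\big)&\rho>1/4.\end{cases}$$

**Lemma 11** *Let $err(h)>0$ and $Q=Q_h$. By repeating the query $\mathrm{EQ}(h)$ against the random liar, one can find in time $poly(I,1/\epsilon,\log(1/\delta))$, with probability $1-\delta$, a hypothesis $g$ with*
$$err_Q(g)\le a\min_{f\in C}err_Q(f)+b+\epsilon .$$

Randomized hypotheses were used against malicious noise in [CDFSS99, Bl26], and [Bl26] has a smaller $b$ in the realizable case. We need the dependence on $\min_f err_Q(f)$, so we give a proof. It uses the optimality condition of the log-optimal portfolio [C84], as is done in fair division [FGM16].

**Proof.** Let $\beta=\epsilon/13$ and let $f$ attain the minimum. Collect answers $(x_i,y_i)$, replacing any YES by an arbitrary pair. Let $p_0$ be the fraction of honest answers, and let $\hat e$ denote the error on the honest answers.

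Take enough answers that $p_0\ge1-\rho-\beta\ge1/3$, and that $|\hat e-err_Q|\le\beta$ for $f$ and for all Boolean circuits of size at most $s(\beta^2)$. By linearity the same estimate holds for their convex combinations.

*Case $\rho\le1/4$.* Let $g$ be the output of Fit, with accuracy $\beta^2$, on the uniform distribution over the answers. Then $p_0\hat e(g)\le p_0\hat e(f)+1-p_0+\beta$, so
$$\hat e(g)\le\hat e(f)+\frac{\rho+2\beta}{1-\rho-\beta}\le\hat e(f)+\frac\rho{1-\rho}+9\beta .$$
Passing to $err_Q$ costs another $2\beta$.

*Case $\rho>1/4$.* Start from the same $g$. Write $\mathrm{avg}$ for the average over all answers, and put
$$v_i=\beta+1-w_g(x_i,y_i),\qquad r(g')=\mathrm{avg}\ \frac{\beta+1-w_{g'}(x_i,y_i)}{v_i}.$$
Call Fit with weights proportional to $1/v_i$ and accuracy $\beta^2$. Since $1/v_i\le1/\beta$, it returns $g'$ with $r(g')\ge r(f)-\beta$. If $r(g')\le1+\beta$, stop. Otherwise replace $g$ by $(1-t)g+tg'$, where $t=\beta^3/2$, and repeat.

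A step multiplies $v_i$ by $1+tz_i$, where $-1\le z_i\le1/\beta$ and $\mathrm{avg}\,z_i>\beta$. So $\mathrm{avg}\ln v_i$ grows by at least $t\beta-t^2/\beta^2=\beta^4/4$. This average stays in an interval of length at most $1/\beta$. Hence there are at most $4/\beta^5$ steps, and at the end $r(f)\le1+2\beta$.

Let $\chi_i$ indicate that answer $i$ is honest and agrees with $f$, and let $p=\mathrm{avg}\,\chi_i=p_0(1-\hat e(f))$. By the Cauchy–Schwarz inequality,
$$p^2\le\mathrm{avg}(\chi_iv_i)\cdot\mathrm{avg}(\chi_i/v_i)\le\big(\beta+p_0(1-\hat e(g))\big)(1+2\beta).$$
Thus $p_0(1-\hat e(g))\ge p^2-3\beta$, and
$$1-\hat e(g)\ge p_0(1-\hat e(f))^2-9\beta\ge(1-\rho)(1-2\hat e(f))-10\beta .$$
Passing to $err_Q$ costs another $3\beta$. $\diamond$

### 4.2 The Booster

The booster combines logistic filtering [BS07], clipped votes [GU21], and a step against the current sign as in [KK09]. The error distribution of the queried hypothesis is exactly the boosting distribution. So no answer is discarded, and the rate of lies is never amplified.

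Put
$$\sigma=1-2b,\qquad\epsilon=\frac{\alpha\sigma^2}{32},\qquad\theta=\sigma-4\epsilon,\qquad\lambda=\frac\epsilon4,$$
$$\Lambda=\Big\lceil\ln\frac4{\theta\eta}\Big\rceil,\qquad\nu=1-\frac{\lambda\epsilon}{2\Lambda+2}.$$
Let $T$ be the least integer with $\nu^T\le\lambda\theta\eta/2$.

```
Boost
1) F_0 ← 0.
2) For t = 0, ..., T−1:
     h_t ← tanh(F_t / 2);  H_t ← sign(F_t).
     Get g_t from Lemma 11, with query h_t and accuracy ε.
     F_{t+1} ← F_t + λ(g_t − θ H_t), clipped to [−Λ, Λ].
3) Output the average of the H_t with weights
   proportional to ν^(T−1−t).
```

**Proof of Theorem 8.** Let $f\in C$ have error $\mathrm{OPT}$. Fix a round and drop the index $t$. Write $w=w_h=1/(1+e^{yF(x)})$ and $E=err(h)$, and put $\langle v\rangle=E_P[w\,y\,v(x)]$.

For a hypothesis $v$ we have $\langle v\rangle=E\,(1-2\,err_{Q_h}(v))$. So Lemma 11 gives
$$\langle g\rangle\ge a\langle f\rangle-(a-1+2b+2\epsilon)E .$$
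Since $w\le1$, we have $\langle f\rangle\ge E-2\,\mathrm{OPT}$. Since $wy=(y-h)/2$ and $h\cdot(f-H)\le0$ everywhere,
$$\langle f-H\rangle\ge\tfrac12E_P[y(f-H)]=err(H)-\mathrm{OPT}.$$
Write $af-\theta H=\theta(f-H)+(a-\theta)f$, and note that $0<\theta\le a$. The three inequalities give
$$\langle g-\theta H\rangle\ge\theta\,\big(err(H)-c\,\mathrm{OPT}\big)+2\epsilon E,\qquad c=\frac{2a}\theta-1.\tag5$$

Let $\phi(z)=\ln(1+e^{-z})$ and $\Phi_t=E_P[\phi(yF_t(x))]$. At $z=yF(x)$ we have $\phi'(z)=-w$, and $\phi''\le2w$ within distance $1/2$ of $z$. The step has size at most $2\lambda$, so its second order contribution is at most $4\lambda^2w=\lambda\epsilon w$. Clipping raises $\phi$ by at most $2\lambda e^{-\Lambda}$. Also $\phi(z)\le(2\Lambda+2)w$ for $z\ge-\Lambda$, so $\Phi_t\le(2\Lambda+2)E$. With (5) we get
$$\Phi_{t+1}\le\nu\,\Phi_t-\lambda\theta\Big(err(H_t)-c\,\mathrm{OPT}-\frac\eta2\Big).$$

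Since $\Phi_0\le1$ and $\Phi_T\ge0$, iterating this gives
$$\sum_{t<T}\nu^{T-1-t}\Big(err(H_t)-c\,\mathrm{OPT}-\frac\eta2\Big)\le\frac{\nu^T}{\lambda\theta}\le\frac\eta2 .$$
The weights sum to at least $1$. So the output has error at most $c\,\mathrm{OPT}+\eta$.

Since $a\le2$ and $\theta\ge\sigma/2$, we have $c\le2a/\sigma-1+\alpha$. Moreover
$$\frac{2a}\sigma-1=\begin{cases}1+4\rho/(1-3\rho)&\rho\le1/4,\\1+2/(1-2\rho)&\rho>1/4.\end{cases}$$
In both cases this is at most $1+8\rho/(1-2\rho)$.

Finally, $\sigma\ge\min\{1/3,1-2\rho\}$, so $T$ is polynomial. Each round adds polynomially many gates to the circuit for $F_t$. Since $w\ge e^{-\Lambda}/2$, computing $\tanh$ to polynomially many bits changes the distribution of each answer by an exponentially small amount, which we include in $\delta$. $\diamond$

**Proof of Theorem 9 and Corollary 10.** One direction of Theorem 9 is the case $\rho=0$ of Theorem 8.

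Now take an agnostic PAExact learner with $N$ queries. Answer $\mathrm{EQ}(h)$ by reading examples of $P$ until $h$ errs on one. If $\lceil\eta^{-1}\ln(N/\delta)\rceil$ examples pass with no error, stop and output $h$. The probability of ever stopping at a hypothesis of error above $\eta$ is at most $\delta$. So with probability at least $1-2\delta$ we obtain error at most $(1+\alpha)\mathrm{OPT}+\eta$. After halving $\delta$, this proves the corollary.

With $\alpha=\eta=\epsilon$ we obtain a randomized hypothesis of error at most $\mathrm{OPT}+2\epsilon$. By Markov's inequality, fixing its coins at random gives a Boolean circuit of error at most $\mathrm{OPT}+3\epsilon$ with probability $\Omega(\epsilon)$. Repeating this and choosing the best circuit on a fresh sample gives an agnostic PAC learner. $\diamond$

## 5. Polynomial Time Learning from a Budgeted Liar

The analysis of Boost needs every round to be mostly honest. A budgeted liar can take over whole rounds. With a different booster we prove

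**Theorem 12** *Let $C$ be agnostically PAC-learnable. There is a learner that runs in time $poly(I,\log(1/\eta),\log(1/\delta))$ and, for every realizable $P$ and every budgeted liar of rate $10^{-8}$, outputs with probability at least $1-\delta$ a Boolean hypothesis of error at most $\eta$.*

In this section
$$\epsilon=10^{-5},\qquad\kappa=\frac1{100},\qquad L=\lceil\log_2(10^5/\eta)\rceil,\qquad\xi=2^{-L}.$$
The integer $R$ is a large enough constant multiple of $L+\log(1/\delta)$, and
$$K=\big\lceil\max\{1000,\ 20(L+2),\ \kappa^{-2}\ln(2R+1)\}\big\rceil .$$

### 5.1 Improving One Hypothesis

The following procedure takes a Boolean hypothesis $H$.

```
Improve(H)
1) G(x) ← 0 for all x;  j ← L.
2) Repeat K times:
     u(x) ← min{1, 2^(G(x) − j)}.
     Ask EQ((1 − u)H) m times; replace any YES by an arbitrary pair.
     If fewer than m/4 answers have y ≠ H(x):   (raising round)
         j ← j + 1.
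     Otherwise:                                 (fitting round)
         g ← Fit(the answers, ε);
         add 1 to G(x) wherever g(x) ≠ H(x).
3) Output H', equal to −H where G ≥ K/2 and to H elsewhere.
```

Let $A=\{H\ne f\}$ and $\tau=D(A)$. For a polynomial $m$, with high probability the honest answers of every round estimate within $\epsilon$ both the probability of $A$ and the errors of all circuits of size at most $s(\epsilon)$. We assume this. Call a round *bad* if more than $\epsilon m$ of its answers are replaced, and *good* otherwise.

**Lemma 13** *If $\tau\ge\xi$ and at most $K/20$ rounds are bad, then $err(H')\le\tau/80$.*

**Proof.** The query $h=(1-u)H$ has error mass between $\tau/2$ and $\tau$ on $A$. Outside $A$ its error mass is $Z/2$, where $Z=\int_{X\setminus A}u\,dD$.

In a good raising round $Q_h(A)<1/2$, so $Z>\tau$. In a good fitting round $Q_h(A)\ge1/8$, so $err(h)\le8\tau$. In such a round $g$ errs on at most $2\epsilon m$ received answers, hence on at most $3\epsilon m$ honest ones, and so $err_{Q_h}(g)\le4\epsilon$. Therefore
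$$D(A\cap\{g\ne f\})\le64\epsilon\tau,\qquad\int_{\{g\ne f\}\setminus A}u\,dD\le64\epsilon\tau.\tag6$$

For the analysis keep a counter $\bar j\ge j$, initially $L$. Increase it by $1$ in every bad round, and in every good raising round that starts with $j=\bar j$. Let $\psi(i)=2^i$ for $i\le0$ and $\psi(i)=1+i$ for $i\ge0$, so that $\psi(i+1)-\psi(i)=\min\{1,2^i\}$. Put
$$\Psi=\int_{X\setminus A}\psi(G-\bar j)\,dD .$$

Initially $\Psi\le\xi\le\tau$. A bad round does not increase $\Psi$. By (6), a good fitting round increases it by at most $64\epsilon\tau$. A good round that increases $\bar j$ decreases it by at least $Z/2>\tau/2$, and other good raising rounds leave it unchanged. So at the end
$$\Psi\le(1+64\epsilon K)\tau,\qquad\bar j\le L+\frac K{20}+2(1+64\epsilon K)\le\frac K5 .$$

There are thus at most $K/5$ raising rounds, and at least $3K/4$ good fitting rounds. If $H'$ errs at a point of $A$, then $g$ erred there in at least $K/4$ good fitting rounds. By (6), such points have mass at most $256\epsilon\tau$.

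If $H'$ errs at a point outside $A$, then $\psi(G-\bar j)\ge K/4$ there. Such points have mass at most $4\Psi/K$. In total, $err(H')\le(512\epsilon+4/K)\tau\le\tau/80$. $\diamond$

### 5.2 The Algorithm

**Proof of Theorem 12.** The learner keeps a list $\Gamma$ of Boolean hypotheses, initially the constant $1$. It makes $R$ *passes*, each with three steps.

1. Run Epoch of Section 3.2 with experts $\Gamma$ and lazy parameter $\xi$, taking medians in $\{-1,1\}$.
2. Let $H$ be the query of a uniformly random round of this epoch.
3. Add $H$ and Improve$(H)$ to $\Gamma$.

It then runs one final epoch with experts $\Gamma$, lazy parameter $100\xi$, and $2Rm$ queries per round. The output is formed from the YES answers of the final epoch, as in Learn.

There are $N=4RKm$ queries, and $|\Gamma|\le2R+1$, so Lemma 2 applies to every epoch. All circuits have polynomial size, since they can share the earlier ones.

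In each epoch let $H^*$ be the best member of $\Gamma$ at its start, with error $\tau^*$. We take $m$ large enough that, with high probability, in every round the honest frequencies of "YES", of "a counterexample on which $H^*$ errs", and of their union are within $\kappa$ of their probabilities.

Call a pass *spoiled* if more than $\epsilon Km/20$ of its answers are replaced. At most $10^{-8}N$ answers are replaced, so at most $R/10$ passes are spoiled. In an unspoiled pass, Improve has at most $K/20$ bad rounds.

Call a round of step 1 *narrow* if $e(h)\le20(\tau^*+\xi)$. By (2), in any other round at least $0.94m$ honest answers are counterexamples on which $H^*$ is correct, and $H^*$ beats the query on each of them. Suppose the pass is unspoiled and a fraction $\omega$ of its rounds is not narrow. Lemma 2 gives $0.94\omega-0.05\le0.52$. So at least a third of the rounds are narrow.

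Call a pass *lucky* if fewer than a third of its rounds are narrow, or if step 2 picks a narrow round. Given the past, a pass is lucky with probability at least $1/3$. By Azuma's inequality, with high probability at least $R/4$ passes are lucky. So at least $L$ passes are both lucky and unspoiled.

In such a pass $H$ comes from a narrow round. If $\tau^*\ge\xi$, then $err(H)\le40\tau^*$. By Lemma 13, one of the two new hypotheses has error at most $\max\{\xi,\tau^*/2\}$. No pass increases $\tau^*$, so $\tau^*\le\xi$ when the final epoch starts.

In the final epoch, an honest answer is an error of $H^*$ with probability at most $\kappa$. Hence this epoch is ordinary. It contains half of all the answers, so less than a quarter of its answers are replaced. Lemma 3 with $\gamma=1/4$ bounds the error of the output by $80000\,\xi\le\eta$. $\diamond$

## 6. Lower Bounds

These bounds hold for any number of queries and any running time.

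**Theorem 14** *Suppose two concepts of $C$ disagree at a point $x_0$.*

1. *Against a random liar of rate $1/2$, or a liar that replaces $\lceil N/2\rceil$ answers, no learner achieves error below $1/2$ with probability above $1/2$ for every realizable $P$.*
2. *Against a random liar of rate $\rho<1/2$, no learner achieves error below $(1+\frac\rho{1-2\rho})\,\mathrm{OPT}$ with probability above $1/2$ for every $P$.*

**Proof.** Let $P_+$ and $P_-$ be supported on $x_0$. Under $P_+$ the label is $1$ with probability $q$, and under $P_-$ it is $-1$ with probability $q$. The errors of any hypothesis under $P_+$ and $P_-$ sum to $1$. So if the answers have the same distribution in both cases, then in one case the output has error at least $1/2$ with probability at least $1/2$.

For part 1 take $q=1$. A lie is the honest answer of the other case. With the random liar, every answer is then an equal mixture of the two honest answers. The budgeted liar lies at even times under $P_+$ and at odd times under $P_-$.

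For part 2 take $q=1/(2-2\rho)$, so that $(1+\frac\rho{1-2\rho})\,\mathrm{OPT}=1/2$. Suppose a query predicts $1$ with probability $t$. The total variation distance between its honest answers $Q_+$ and $Q_-$ is
$$\frac{t(1-t)(2q-1)}{\big(q(1-t)+(1-q)t\big)\big((1-q)(1-t)+qt\big)}\le2q-1=\frac\rho{1-\rho},$$
because the denominator is at least $t(1-t)$. Hence $(1-\rho)\max(Q_+,Q_-)$ has total mass at most $1$. Extend it to a probability distribution. In both cases the liar can make the answer have this distribution. $\diamond$

## 7. Open Problems

1. Is every agnostically PAC-learnable class learnable in polynomial time from a budgeted liar of every rate below $1/2$?
2. Can the number of queries in Theorem 1 be reduced to $\tilde O(d\log(1/\eta)/\gamma^2)$?
3. The best factor in front of $\mathrm{OPT}$ is $1+\Theta(\rho/(1-2\rho))$. What is its exact value?
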